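# The Limits of Least-Privilege Learning for Efficiently Identifiable Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A least-privilege representation should support a prediction task while revealing little that the task label would not. Stadler et al. (2024) proved that, under label noise, $u$ bits of utility force $u$ bits of leakage about some attribute. They left open what happens if only efficiently identifiable attributes need protection. We show that the trade-off can improve *exponentially*, and determine by how much. For $m$ equiprobable labels, noise floor $\eta$, prediction error $\varepsilon\ge2\eta$ and a class of $e^s$ attributes, the minimax leakage is
$$\log\frac{s\,\ln(m/s)}{\ln(\varepsilon/\eta)}+O(1)$$
over a wide range of parameters, although the utility is $\log m-O(1)$. In a small-error regime, the $O(1)$ becomes $o(1)$. The upper bound comes from power-law label noise. The lower bound holds for every encoder and uses efficiently computable attributes. If negligible advantages are ignored, then high utility with vanishing leakage to all polynomial-size attributes is possible on some efficient noisy task *if and only if one-way functions exist*.

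## 1. Introduction

Users of a machine learning service often send the provider a representation of their data in place of the data. The *least-privilege principle* (LPP) asks that this representation be of no more use for inferring other attributes than the task label is.

**The Least-Privilege Barrier.** Stadler et al. (2024) formalised the LPP through conditional maximal leakage. They showed that if every label is possible for every input, leakage is at least as large as utility. Their definition ranges over all attributes, including those tailored to the exact probabilities of the data distribution. With many labels, as in identification or transcription, such an attribute may have no short description.

**Efficiently Identifiable Attributes.** Stadler et al. therefore proposed, as future work, to protect only attributes that are efficiently identifiable in the sense of multicalibration (Hébert-Johnson et al., 2018). It is not evident that this helps. A small circuit can output the whole record, run the encoder, and check whether the prediction matches the label. It can also select exponentially rare events, which count fully under a multiplicative leakage measure.

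**Contributions.**

1. For any class of $e^s$ attributes, we construct a noisy task whose natural representation has nearly full utility and leaks only $\log s+\log\log m+O(1)$ bits to that class (Theorem 1). The barrier thus fails for circuits of any fixed polynomial size, even at constant noise.
2. We prove a matching lower bound for arbitrary randomised encoders (Theorem 2). For small error, the bounds determine the leading constant of the adversary's gain (Corollary 1).
3. We show that, once negligible advantages are ignored, the logarithmic leakage can also be removed on efficient tasks exactly when one-way functions exist (Theorem 3).

**Related Work.** Maximal leakage and the "shattering" attribute that attains it are due to Issa et al. (2020). Later variants protect one known secret or all binary secrets; see Wang et al. (2024) and the references there. He et al. (2026) erase specified attributes conditionally on the task, with guarantees against linear adversaries. We bound the *complexity* of the attributes, and allow long outputs and unbounded adversaries. Quantifying over efficient functions of a secret goes back to semantic security (Goldwasser & Micali, 1984). To our knowledge, no earlier work determines the least-privilege trade-off under such a restriction.

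## 2. Problem Setup

**Notation.** All alphabets are finite, $\log$ has base 2, and $\ln$ has base $e$. A *task* is the law of an input $X$ and a label $Y$. A possibly randomised encoder produces $Z=f_E(X)$, so $Y-X-Z$ is a Markov chain. Together with a classifier $f_C$, it forms a *predictor*
$$K(z\mid x)=\Pr[f_C(f_E(x))=z].$$
Its accuracy is $\mathbb E\,K(Y\mid X)$, and its error is one minus its accuracy. An *attribute* $S$ is a randomised function of $(X,Y)$ whose coins are independent of the predictor's.

**Assumptions on the Data Distribution.** We use a quantitative form of the strictly positive posterior.

**Assumption 1 (Noise floor).** A task has *noise floor* $\eta>0$ if $P(y\mid x)\ge\eta P(y)$ for all $x,y$. Equivalently, $P(x\mid y)\ge \eta P(x)$.

Every finite task with a strictly positive posterior has some noise floor. Its size now matters: for a fixed finite class of attributes, the leakage of the clean label tends to zero with the noise, by continuity.

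## 3. The Least-Privilege Principle for Efficient Attributes

### 3.1 Utility and Leakage Measures

Let $V(S\mid W)=\sum_w\max_t\Pr[S=t,W=w]$ be the success probability of the Bayes-optimal guess of $S$ from $W$. As in Stadler et al., utility is either $I(Y;Z)$ or
$$I_\infty(Y;Z)=\log\frac{V(Y\mid Z)}{\max_yP(y)}.$$

**Definition 1 (Leakage to a class).** For a class $\mathcal C$ of attributes, let
$$\mathrm{gain}(S)=\frac{V(S\mid Z,Y)}{V(S\mid Y)},\qquad \mathcal L_{\mathcal C}=\sup_{S\in\mathcal C}\log\mathrm{gain}(S).$$

When $\mathcal C$ contains every attribute, $\mathcal L_{\mathcal C}\le\gamma$ is the original LPP. Theorem 2 of Stadler et al. then says that $\mathcal L_{\mathcal C}$ is at least both utilities.

### 3.2 Strawman Approach: Computing the Witness

One might try to extend the barrier by computing an attribute that witnesses it. Here is a simple witness.

**Proposition 1.** *Consider a task with noise floor $\eta$ and $b=\max_yP(y)$, and a predictor of accuracy $a$. Some attribute satisfies $V(S\mid Z,Y)\ge\eta a$ and $V(S\mid Y)\le\eta b$.*

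All proofs are in Appendix A. This attribute, like the shattering attribute, reweights the posterior of $X$ given $Y$. To do so it needs the ratio $P(x)P(y)/P(x,y)$. That is easy when the label noise is uniform. We next show that, in general, no small class of attributes can replace it.

### 3.3 A Task That Escapes the Barrier

Let $m=2^n$ and identify the labels with the field $\mathbb F_m$. For an integer $s$ and $0<\eta<\varepsilon<1$, write
$$R=\varepsilon/\eta,\qquad L=\ln(m/s),\qquad \Phi=\frac{sL}{\ln R}.$$

**Power-Law Label Noise.** Set
$$r_0=\lceil s/L\rceil,\qquad \beta=\frac{\ln R}{\ln(m/r_0)},\qquad T(r)=\varepsilon(r_0/r)^\beta.$$
Thus $T(r_0)=\varepsilon$ and $T(m)=\eta$. Give each rank $r\in\{r_0+1,\dots,m\}$ the weight $w_r=T(r-1)-T(r)$, and identify the ranks with distinct field elements.

Let $\sigma=s+2\ln m$, and let $k$ be the least even integer that is at least $8(\sigma+1)$. A polynomial $g$ of degree less than $k$ defines the noise law
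$$\mu_g=(1-\varepsilon)\,\delta_0+\sum_r w_r\,\delta_{g(r)}+\eta\,\mathrm{Unif}(\mathbb F_m),$$
where $\delta_e$ is the point mass at $e$. Apart from its numerical parameters, this law is specified by $O(s\log m)$ bits. Sampling it takes one power-law draw and one evaluation of $g$.

**Theorem 1 (Upper bound).** *Suppose $\ln m\le s\le m/3$ and $2\le R\le m/s$. Let $X$ be any input and $h$ any map such that $h(X)$ is uniform on $\mathbb F_m$. Let $\mathcal C$ be any class of at most $e^s$ attributes. Put*
$$Z=h(X),\qquad Y=h(X)+\xi,\qquad \xi\sim\mu_g\text{ independent of }X.$$
*The labels are uniform, the task has noise floor $\eta$, and $\Pr[Z\ne Y]\le\varepsilon$. For at least a $1-3/m$ fraction of the polynomials $g$,*
$$\max_{S\in\mathcal C}\mathrm{gain}(S)\le\left(1+O\!\left(\frac{\ln m}{s}+\sqrt{\frac{\ln R}{L}}\right)\right)\Phi,$$
*with an absolute implied constant.*

This representation has $I_\infty(Y;Z)\ge\log((1-\varepsilon)m)$. By Fano's inequality, it also has $I(Y;Z)\ge(1-\varepsilon)\log m-1$.

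**Interpretation.** The gain is at most the ratio of the sum to the maximum of a reweighted posterior. A power law that is reweighted without knowledge of its ranking remains dominated by its largest terms. This idea is classical for heavy-tailed sums (Darling, 1952) and for the random weights of Ruelle (1987). Here it must hold with failure probability below $e^{-s}$, under limited independence, and above a uniform floor.

### 3.4 The Leakage That Remains

**Theorem 2 (Lower bound).** *Let $c=1-\sqrt\varepsilon$, $0<\delta<1/7$, and $8\ln m\le s<\delta^2cm/4$. For every predictor with $m$ labels, there is a class $\mathcal C$ of at most $e^s$ attributes with the following property. On every task with uniform labels and noise floor $\eta$ on which the predictor has error at most $\varepsilon$,*
$$\max_{S\in\mathcal C}\mathrm{gain}(S)\ge(1-7\delta)\,c\,(s-7\ln m)\,\frac{\ln\big(\delta^2cm/(4s)\big)}{\ln\big(R/((1-\delta)c)^2\big)}.$$
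*Each attribute is computed by a randomised circuit of size $O(s\log^2m+\log(1/\eta))$ together with one vote among $O(\log(m|\mathbb X|)/(\delta c)^2)$ runs of the predictor, where $\mathbb X$ is the input space. One run suffices if the predictor is deterministic.*

To compare the two theorems, define the minimax leakage
$$\gamma^*=\inf_{f_E,f_C}\ \sup_{|\mathcal C|\le e^s}\ \inf_{P}\ \mathcal L_{\mathcal C}.$$
Here $P$ ranges over tasks with $m$ uniform labels, noise floor $\eta$ and prediction error at most $\varepsilon$, and $\inf\emptyset=\infty$. The class may depend on the public model. It may not depend freely on the task, since Proposition 1 would then supply a class of size one.

**Corollary 1 (The trade-off for attribute classes).** *There is an absolute constant $C$ such that, if $\varepsilon\le1/2$, $8\ln m\le s\le m/C$ and $2\le R\le m/s$, then*
$$\gamma^*=\log\frac{s\ln(m/s)}{\ln(\varepsilon/\eta)}+O(1).$$
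*If also $\varepsilon\to0$, $\ln m=o(s)$ and $\ln R=o(L)$, the $O(1)$ is $o(1)$.*

For the class of all small circuits, the order of quantifiers plays no role. We count inputs, coins and outputs in the size of a circuit.

**Corollary 2 (The trade-off for circuits).** *Fix $\varepsilon=1/5$ and $\eta=1/10$. Let $n$ be large, let $n^4\le d\le2^{n/2}$, and let $\mathcal C$ consist of all attributes of circuit size at most $d$. Consider tasks with $2^n$ uniform labels and noise floor $\eta$.*

1. *On some task, a deterministic predictor of size $O(n)$ has error at most $\varepsilon$, both utilities at least $0.8n-1$, and $\mathcal L_{\mathcal C}\le\log d+O(\log n)$.*
2. *On that task, another representation has $\mathcal L_{\mathcal C}\le1/n$ and $I_\infty(Y;Z)\ge n-\log d-O(\log n)$.*
3. *On every task, every deterministic predictor of size at most $d/2$ and error at most $\varepsilon$ has $\mathcal L_{\mathcal C}\ge\log d-O(\log n)$.*

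### 3.5 Ignoring Negligible Advantages

The attacks behind Theorem 2 succeed with very small probability, as the original LPP permits. Multicalibration, however, disregards very small groups. We now adopt the corresponding cryptographic convention.

Consider sequences of tasks and predictors indexed by $n$. Call them *efficient* if the task's sampler, the encoder and the classifier run in probabilistic polynomial time. A function is *negligible* if it is $n^{-\omega(1)}$.

**Definition 2 (Computational LPP).** A representation satisfies the computational LPP with parameter $\gamma(n)\ge0$ if, for every sequence of polynomial-size attributes, there is a negligible $\nu$ with
$$V(S\mid Z,Y)\le2^{\gamma}\,V(S\mid Y)+\nu(n).$$

**Theorem 3 (Computational LPP and one-way functions).** *The following are equivalent.*

1. *One-way functions secure against polynomial-size circuits exist.*
2. *Some efficient task and predictor have noise floor $1/(4n^2)$, $\max_yP(y)\le2^{-n}$ and error at most $1/n$, and satisfy the computational LPP with $\gamma=O(1/n)$.*
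3. *Some efficient task and predictor have noise floor and accuracy at least $1/\mathrm{poly}(n)$ and negligible $\max_yP(y)$, and satisfy the computational LPP with $\gamma=O(\log n)$.*

The slack $\nu$ alone does not explain item 2. By Proposition 1, unrestricted attributes force $\gamma\ge n-o(1)$ on the same task, even with this slack.

**Takeaways.** With $n$-bit labels, constant noise and near-full utility, the smallest possible leakage is about $n$ bits for unrestricted attributes. It is $\Theta(\log n)$ for circuits of a fixed, sufficiently large polynomial size. With inverse-polynomial noise and negligible advantages ignored, it can tend to zero if one-way functions exist.

## 4. Limitations and Future Work

Our upper bounds concern constructed tasks. They rule out a stronger general impossibility theorem, but they do not certify any deployed model. They are informative only when $m$ is much larger than $s$, so they offer nothing for binary tasks. We obtain the leading constant only for small error.

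We also retain the Bayes-optimal label-only guesser of the original definition. The construction for Theorem 3 depends on this: its label usually determines the input, but not always efficiently. Theorem 1 extends to an efficient guesser (Remark 1). Whether item 2 of Theorem 3 has such an extension remains open.

## 5. Conclusions

The linear trade-off between utility and leakage depends on attributes complex enough to describe the label noise. For a class of $e^s$ attributes, only about $\log s+\log\log m$ bits of leakage are unavoidable, and power-law noise attains this limit.

## Impact Statement

This work is theoretical. It implies that an audit of every small attribute can underestimate maximal leakage exponentially, so least-privilege claims should state which attributes they cover.

## A. Formal Details

To *output junk* means to output a fresh uniform $\ell$-bit string from an alphabet disjoint from the labels.

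**Limited Independence.** We need two standard estimates.

**Lemma 1.**

1. *If $k$-wise independent events have probabilities $p_i$ with $\sum_ip_i\le k/8$, the probability that none occurs is within $e^{-k}$ of $\prod_i(1-p_i)$.*
2. *(Bellare & Rompel, 1994.) If $k\ge4$ is even and $W$ is a sum of $k$-wise independent $[0,1]$-valued variables, then for $t>0$,*
$$\Pr[|W-\mathbb EW|\ge t]\le8\left(\frac{k\,\mathbb EW+k^2}{t^2}\right)^{k/2}.$$

*Proof of 1.* By the Bonferroni inequalities, both numbers lie between the inclusion–exclusion sums truncated at orders $k-1$ and $k$. These sums differ by at most $(\sum_i p_i)^k/k!\le(e/8)^k\le e^{-k}$. ∎

**Power Laws Resist Flattening.** Use the parameters of Section 3.3 and the hypotheses of Theorem 1. Since $1\le L\le s$, we have $r_0\le s$ and hence $\beta\le\ln R/L\le1$. Put
$$\Psi=(1+1/\beta)(\sigma+r_0+1),\qquad \Gamma=1+\Psi+2\sqrt{k\Psi+k^2}.$$
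For $f:\mathbb F_m\to(0,1]$, define
$$D(f)=\max\Big\{(1-\varepsilon)f(0),\ \max_rw_rf(g(r)),\ \frac\eta m\max_ef(e)\Big\}.$$
Note that $D(f)\le\max_e\mu_g(e)f(e)$.

**Lemma 2.** *For each fixed $f$ and uniformly random $g$, with probability at least $1-3\exp(-\sigma)$,*
$$\sum_e\mu_g(e)f(e)\le\Gamma\,D(f).$$

*Proof.* The values $g(r)$ are uniform and $k$-wise independent.

*Step 1: the maximum is large.* Let $\Lambda(M)=\sum_r\Pr[w_rf(g(r))>M]$. This step function is non-increasing, right-continuous and eventually zero. Put $M_0=(\eta/m)\max f$, and let $M$ be the least number with $M\ge M_0$ and $\Lambda(M)\le\sigma$. It does not depend on $g$.

If $M=M_0$, then $D(f)\ge M$ always. Otherwise, taking the limit from the left gives
$$\sum_r\Pr[w_rf(g(r))\ge M]\ge\sigma.$$
Choose a subfamily of these events whose probabilities sum to a number in $[\sigma,\sigma+1]$. By Lemma 1(1), none of them occurs with probability at most $\exp(-\sigma)+\exp(-k)$. In both cases,
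$$\Pr[D(f)<M]\le2\exp(-\sigma).\tag{1}$$

*Step 2: a pointwise inequality.* Let $N(u)$ be the number of ranks with $w_ru>1$. We claim that, for $0\le u\le m/\eta$,
$$\sum_r\min\{w_ru,1\}+\eta u\le(1+1/\beta)\,(N(u)+r_0+1).\tag{2}$$
Because $T$ is convex and decreasing, the weights decrease and $w_r\ge-T'(r)=\beta T(r)/r$. Let $j=r_0+N(u)$.

If $j<m$, the left side of (2) equals $N(u)+uT(j)$, and $u\le1/w_{j+1}$. Therefore
$$uT(j)\le1+\frac{T(j+1)}{w_{j+1}}\le1+\frac{j+1}\beta,$$
which gives (2). If $j=m$, the left side is at most $2m\le(1+1/\beta)m$.

*Step 3: the truncated sum is small.* Define
$$W=\sum_r\min\{w_rf(g(r))/M,\,1\},\qquad W_0=\frac{\eta}{mM}\sum_ef(e).$$
Since $M\ge M_0$, we may apply (2) with $u=f(e)/M$. The average of $N(f(e)/M)$ over $e$ is $\Lambda(M)\le\sigma$. Averaging (2) thus gives $\mathbb EW+W_0\le\Psi$.

By Lemma 1(2), $W\le\mathbb EW+2\sqrt{k\Psi+k^2}$ except with probability $8\cdot2^{-k}\le\exp(-\sigma)$. Suppose this holds and $D(f)\ge M$. Each ratio $w_rf(g(r))/D(f)$ is then at most the corresponding term of $W$, so
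$$\frac{\sum_e\mu_g(e)f(e)}{D(f)}\le1+W+W_0\le\Gamma.$$
Together with (1), this proves the lemma. ∎

### A.1 Omitted Proofs

**Proof of Proposition 1.** On input $(x,y)$, with probability $\eta P(x)P(y)/P(x,y)\le1$, output a fresh label drawn from $P(\cdot\mid x)$. Otherwise output junk, with $2^{-\ell}\le\eta b$.

The first branch gives $(x,y)$ mass $\eta P(x)P(y)$. Hence $\Pr[S=z\mid Y=y]=\eta P_Y(z)\le\eta b$ for each label $z$. The guess $f_C(Z)$ is correct with probability $\eta a$. ∎

**Proof of Theorem 1.** The label is uniform because $h(X)$ is uniform and independent of $\xi$. For the same reason, $Y$ is independent of $\xi$. The floor and the error bound follow from $\mu_g\ge\eta/m$ and $\mu_g(0)\ge1-\varepsilon$.

Fix $S\in\mathcal C$ and a label $y$. Given $Y=y$ and $\xi=e$, the input has the law of $X$ given $h(X)=y-e$. Therefore
$$f(e)=\max_t\Pr[S=t\mid Y=y,\ \xi=e]$$
does not depend on $g$. Given $Y=y$, observing $Z$ is the same as observing $\xi$. Hence
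$$V(S\mid Z,Y=y)=\sum_e\mu_g(e)f(e),\qquad V(S\mid Y=y)\ge\max_e\mu_g(e)f(e)\ge D(f).$$
Apply Lemma 2 to every pair $(S,y)$. The total failure probability is at most $3m\exp(s-\sigma)=3/m$. Outside this event, averaging over $y$ gives $\mathrm{gain}(S)\le\Gamma$ for all $S\in\mathcal C$.

It remains to estimate $\Gamma$. Since $k=O(\sigma)=O(\beta\Psi)$, we have $\Gamma=(1+O(\sqrt\beta))\Psi$. Moreover,
$$\beta\le\frac{\ln R}L,\qquad \frac1\beta\le\frac{L+\ln L}{\ln R},\qquad \sigma+r_0+1\le s\Big(1+\frac{2\ln m}s+\frac3L\Big).$$
As $R\ge2$, both $1/L$ and $(\ln L)/L$ are $O(\sqrt{\ln R/L})$. The stated bound follows. ∎

**Remark 1.** Suppose $X$ is uniform on $\mathbb F_m$ and $h$ is the identity. If $D(f)\ge\tau>1/m$, then $D(f)$ is attained at $0$ or at one of the first $\lfloor1/\tau\rfloor$ ranks. A label-only guesser can estimate the mode of $S$ at each of these points by sampling. It succeeds with probability at least $D(f)-O(\tau)$, in time polynomial in $s$, $1/\tau$ and the size of $S$. So Theorem 1 also holds with this efficient guesser as the baseline, up to an additive $O(\tau\Phi)$ in the success probability.

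**Proof of Theorem 2.** The symbols $\sigma$, $r_0$, $T$ and $g$ are redefined in this proof. Put
$$\theta=(1-\delta)c,\quad s'=s-7\ln m,\quad \sigma=(1-\delta)s',\quad r_0=\lceil\sigma/\delta\rceil,\quad r_1=\lfloor\delta cm\rfloor.$$
The hypotheses give $\sigma\ge1$, $\delta c\ge1/m$ and
$$r_1/r_0\ge\delta^2cm/(4s)>1.\tag{3}$$

*Step 1: the attributes.* Choose sets $B_z\subseteq\mathbb X$ with
$$\{x:K(z\mid x)\ge c\}\subseteq B_z\subseteq\{x:K(z\mid x)\ge\theta\}.$$
To compute such sets, run the predictor repeatedly on $x$ and compare the frequency of $z$ with $(1-\delta/2)c$. By Hoeffding's inequality and a union bound over $(x,z)$, some fixed coins work for the stated number of runs, as in Adleman (1978).

For a label $y_0$ and a set $A$ of labels, define $S_{y_0,A}$ as follows. Draw a uniform label $J$. Output $J$ if $Y=y_0$, $J\in A$ and $X\in B_J$. Otherwise output junk, with $\ell=\lceil\log(2m^3/(\delta\eta c))\rceil$.

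*Step 2: the class.* For each $r\in[r_0,r_1)$, let $p_r=\lfloor\sigma m/r\rfloor/m$. Then $p_r\ge1/m$ and
$$(1-\delta)\sigma/r\le p_r\le\sigma/r\le\delta.$$
Let $g$ be a uniform polynomial of degree at most $8s$. Let $A_r$ be the random set of labels $z$ for which $g(z)$ is among the first $p_rm$ field elements. The membership events have probability $p_r$ and are $(8s+1)$-wise independent. Membership can be tested with $O(s\log^2m)$ gates.

Call a linear threshold function on $\{0,1\}^m$ *likely* if it accepts the indicator vector of $A_r$ with probability at least $e^{-s'}/(2m^2)$. There are at most $2^{m^2}$ threshold functions (see Anthony, 2001). A sample of $\lceil2m^4e^{s'}\rceil$ independent copies of $A_r$ misses a given likely function with probability at most $e^{-m^2}$. Hence some family $\mathcal F_r$ of that many sets contains an accepted set for every likely function. This is the net argument of Haussler & Welzl (1987).

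Let $\mathcal C$ consist of all $S_{y_0,A}$ with $A\in\bigcup_r\mathcal F_r$. Then $|\mathcal C|\le3m^6e^{s'}\le e^s$. The class does not depend on the task.

*Step 3: every task has a flat scale.* Fix a task as in the statement. Choose $y_0$ such that the error conditional on $Y=y_0$ is at most $\varepsilon$. Let $v_z=\Pr[X\in B_z\mid Y=y_0]$. Sort these numbers as $v_{(1)}\ge\dots\ge v_{(m)}$ and put $T(r)=\sum_{i>r}v_{(i)}$. Since $K(z\mid x)\ge\theta$ on $B_z$,
$$T(r_0)\le\sum_{z\ne y_0}v_z\le\varepsilon/\theta.$$

The noise floor gives $v_z\ge\eta\Pr[X\in B_z]\ge\eta\Pr[X\in B_z,Y=z]$. Each of these last probabilities is at most $1/m$. By Markov's inequality, their sum is at least $\Pr[K(Y\mid X)\ge c]\ge1-\sqrt\varepsilon=c$. Hence
$$T(r_1)\ge\eta(c-r_1/m)\ge\eta\theta.$$
It follows that
$$\sum_{r=r_0}^{r_1-1}\frac{v_{(r+1)}}{T(r)}\le\ln\frac{T(r_0)}{T(r_1)}\le\ln\frac R{\theta^2}.$$
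Since $\sum_{r=r_0}^{r_1-1}1/r\ge\ln(r_1/r_0)$, some $r\in[r_0,r_1)$ satisfies
$$\frac{T(r)}{r\,v_{(r+1)}}\ge\frac{\ln(r_1/r_0)}{\ln(R/\theta^2)}.\tag{4}$$

*Step 4: isolating that scale.* Write $p=p_r$ and $v(A)=\sum_{z\in A}v_z$. Call $A$ *good* if it avoids the $r$ top-ranked labels and $v(A)\ge(1-3\delta)pT(r)$.

Let $E$ be the event that $A_r$ avoids those labels, and put
$$\pi=(1-p)^r\ge\exp\big(-pr/(1-p)\big)\ge e^{-s'}.$$
We have $pr\le s$ and $e^{-8s}\le\delta\pi$. By Lemma 1(1), $\Pr[E]$ lies within $\delta\pi$ of $\pi$. So does $\Pr[E\mid z\in A_r]$ for each $z$ outside the top $r$. Therefore
$$\mathbb E[v(A_r)\mid E]\ge\frac{1-\delta}{1+\delta}\,pT(r)\ge(1-2\delta)\,pT(r).$$
On $E$ we have $v(A_r)\le T(r)$, so $\Pr[A_r\text{ good}\mid E]\ge\delta p$. Thus
$$\Pr[A_r\text{ good}]\ge\delta p(1-\delta)\pi\ge e^{-s'}/(2m^2).$$
Goodness is a linear threshold condition: give the top $r$ labels weight $-m$ and every other label $z$ weight $v_z$. Consequently $\mathcal F_r$ contains a good set $A$.

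*Step 5: the gain.* Let $S=S_{y_0,A}$. Guessing $f_C(Z)$ shows that
$$V(S\mid Z,Y)\ge\frac1{m^2}\sum_{z\in A}\mathbb E\big[\mathbf 1\{X\in B_z\}K(z\mid X)\ \big|\ Y=y_0\big]\ge\frac{\theta\,v(A)}{m^2}.$$
Since $v_{(r+1)}\ge T(r)/m\ge\eta c/(2m)$, the choice of $\ell$ gives
$$V(S\mid Y)\le\frac{v_{(r+1)}}{m^2}+2^{-\ell}\le(1+\delta)\frac{v_{(r+1)}}{m^2}.$$
Using $p\ge(1-\delta)^2s'/r$, we obtain
$$\mathrm{gain}(S)\ge\frac{(1-\delta)^3(1-3\delta)}{1+\delta}\,c\,s'\,\frac{T(r)}{r\,v_{(r+1)}}.$$
The first factor is at least $1-7\delta$. Inequalities (3) and (4) complete the proof. ∎

**Proof of Corollary 1.** For the upper bounds, use the identity predictor on $\mathbb F_m$ and Theorem 1.

For the first lower bound, take $\delta=1/14$ in Theorem 2. Then $c\ge1-2^{-1/2}$ and $s-7\ln m\ge s/8$. The logarithm in the numerator is at least $L/2$ once $C$ is large. The logarithm in the denominator is $\ln R+O(1)=O(\ln R)$.

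In the asymptotic regime $L\to\infty$, and we take $\delta=1/L$. Then $c\to1$, and the two logarithms are $(1-o(1))L$ and $\ln R+o(1)$. ∎

**Proof of Corollary 2.** There are $e^{O(d\log d)}$ circuits of size at most $d$. Theorem 1, with $h$ the identity and $s=\Theta(d\log d)$, bounds the gain by some $\Gamma=O(dn^2)$. This proves item 1.

For item 2, release $Z$ with probability $q=1/(2n\Gamma)$ and an erasure symbol otherwise. The gain is at most $1+q\Gamma$, so the leakage is at most $1/n$. The accuracy is at least $q(1-\varepsilon)$, against a baseline of $2^{-n}$.

For item 3, apply Theorem 2 with $\delta=1/14$ and $s=\Theta(d/n^2)$, small enough that its attributes have size at most $d$. The gain is $\Omega(s)$. ∎

**Proof of Theorem 3.** We use two published results.

- If one-way functions exist, there are pseudorandom generators of every polynomial stretch (Håstad et al., 1999).
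- If they do not, then for every polynomial-time $F$ and every inverse polynomial $\zeta$, there are polynomial-size randomised circuits $\mathrm{Inv}$ with the following property (Impagliazzo & Luby, 1989). For infinitely many $n$ and a uniform input $\omega$ of length $\mathrm{poly}(n)$, the pairs $(\omega,F(\omega))$ and $(\mathrm{Inv}(F(\omega)),F(\omega))$ are within total variation distance $\zeta$.

Item 2 clearly implies item 3.

*Item 1 implies item 2.* Let $G$ be a generator from $n$ to $3n$ bits. Following Naor (1991), commit to a bit $b$ by $(\rho,\,G(t)\oplus b\rho)$, with $\rho$ and $t$ uniform. For $u\in\{0,1\}^{2n}$, let $\mathrm{Com}(u)$ concatenate independent commitments to the bits of $u$. It has length $12n^2$. By a hybrid argument, it is pseudorandom even given $u$. It determines $u$ unless some $\rho$ has the form $G(t)\oplus G(t')$, which has probability at most $2n2^{-n}$.

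Let $u=(u_0,u_1)$ be uniform with $n$-bit halves. Put $X=(u_0,G'(u_1))$, where the generator $G'$ makes the total length $12n^2$. Then $X$ is pseudorandom and takes at most $2^{2n}$ values, each with probability at most $2^{-n}$. Each value of $\mathrm{Com}(u)$ has probability at most $2^{-6n^2}$. So $\mathrm{Com}(u)$ lies in the support of $X$ with negligible probability.

For $n\ge2$, set $\varepsilon=2^{-\lceil\log n\rceil}$ and $\eta=\varepsilon^2\ge1/(4n^2)$. Under a law $P^\circ$, let $Y=X$ with probability $(1-\varepsilon)/(1-\eta)$, and $Y=\mathrm{Com}(u)$ otherwise. The task is
$$P=(1-\eta)P^\circ+\eta\,P^\circ_X\otimes P^\circ_Y.$$
It is efficient, has noise floor $\eta$, and satisfies $\max_yP(y)\le2^{-n}$. Let the encoder and classifier be the identity. The error is at most $\varepsilon\le1/n$.

Fix a polynomial-size attribute and put $f(x,y)=\max_t\Pr[S=t\mid x,y]$. Let $a_0$, $a_1$ and $a_2$ be the means of $f$ at $(X,X)$, at $(X,\mathrm{Com}(u))$ and under $P^\circ_X\otimes P^\circ_Y$. Then
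$$V(S\mid Z,Y)=(1-\varepsilon)a_0+(\varepsilon-\eta)a_1+\eta a_2.$$

The laws defining $a_1$ and $a_2$ are both computationally indistinguishable from $X$ paired with an independent uniform string. Moreover, $f$ can be estimated efficiently. The largest empirical frequency in $q$ runs of $S$ has expected absolute error at most $q^{-1/2}$, because the variances of all the frequencies sum to at most $1/q$. Accepting with this estimated probability gives a distinguisher. Hence, for every polynomial $q$, the difference $|a_1-a_2|$ exceeds $2q^{-1/2}$ by at most a negligible amount. It is therefore negligible.

Under $P^\circ$, an unbounded guesser recovers $X$ from $Y$ with negligible error. It takes $X=Y$ if $Y$ is in the support of $X$, and opens the commitment otherwise. It then guesses the mode of $S$ at $(X,Y)$. Thus
$$V(S\mid Y)\ge(1-\varepsilon)a_0+(\varepsilon-\eta)a_1-\mathrm{negl}(n).$$
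Combining these estimates,
$$V(S\mid Z,Y)\le\frac{\varepsilon}{\varepsilon-\eta}\,V(S\mid Y)+\mathrm{negl}(n).$$
This is the computational LPP with $\gamma=-\log(1-\varepsilon)=O(1/n)$.

*Item 3 implies item 1.* Suppose that one-way functions do not exist. Let $\eta$ and $a$ be inverse-polynomial lower bounds on the floor and the accuracy. Choose a polynomial $N\ge48\cdot2^\gamma/(\eta a^2)$. Write $p(z\mid y)=\Pr[f_C(Z)=z\mid Y=y]$ and $p(z)=\Pr[f_C(Z)=z]$.

Consider first an ideal attribute. It draws $J\sim K(\cdot\mid X)$ and $N$ independent samples from $p(\cdot\mid Y)$. It outputs $J$ if $J$ differs from all the samples, and $n$-bit junk otherwise. For each label $z$,
$$\Pr[S=z\mid Y=y]=p(z\mid y)\,(1-p(z\mid y))^N\le1/N.$$
So $V(S\mid Y)\le1/N$ for large $n$.

Call $z$ *light* if $p(z)\le1/(2N)$. For light $z$, we have $\mathbb E(1-p(z\mid Y))^N\ge1-Np(z)\ge1/2$. Guessing $f_C(Z)$ and using $P(x,y)\ge\eta P(x)P(y)$ gives
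$$V(S\mid Z,Y)\ge\mathbb E\sum_zK(z\mid X)^2(1-p(z\mid Y))^N\ge\frac\eta2\,\mathbb E\sum_{z\text{ light}}K(z\mid X)^2.$$
At most $2N$ labels are not light, and $\max_yP(y)$ is negligible. Hence $\mathbb E[K(Y\mid X)\mathbf 1\{Y\text{ light}\}]\ge a/2$ for large $n$. Keeping only the term $z=Y$ and applying Jensen's inequality yields $V(S\mid Z,Y)\ge\eta a^2/8$.

To make the attribute efficient, apply the inverter with $\zeta=N^{-2}$ to the map from the sampler's coins to $Y$. Run the sampler on the recovered coins and the predictor on the resulting input. For infinitely many $n$, this samples $p(\cdot\mid Y)$ with average total variation error at most $N^{-2}$. Using it for all $N$ samples changes the law of $(S,Z,Y)$ by at most $1/N$.

The resulting attribute has polynomial size, and for infinitely many $n$,
$$V(S\mid Z,Y)-2^\gamma V(S\mid Y)\ge\frac{\eta a^2}8-\frac{3\cdot2^\gamma}N\ge\frac{\eta a^2}{16}.$$
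This is not negligible, which contradicts the computational LPP. ∎
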